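\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Eproof}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\iprods}[1]{\langle#1\rangle}
\newcommand{\xopt}{x^{\star}}
\newcommand{\Fopt}{F^{\star}}

\begin{document}
\mainmatter

\title{A short proof of linear convergence for composite self-concordant-like minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear convergence for composite self-concordant-like minimization}
\institute{}
\maketitle

\begin{abstract}
Tran-Dinh, Li and Cevher minimize the sum of a self-concordant-like function and a convex function by a proximal-gradient algorithm with an analytic step-size.
Their main theorem states that the algorithm converges, and that it does so locally at a linear rate under an assumption which forces the Hessian at the solution to have condition number below $3$.
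We give a short, self-contained proof.
Bounding an exponential by its chord yields a one-step inequality, and the theorem follows by testing this inequality on the segment from the iterate to the solution.
The same argument shows that the linear rate is global and needs no restriction on the condition number.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the convergence of a first-order method for the problem
\begin{equation}\label{eq:problem}
\Fopt := \min_{x\in\R^n}\{F(x) := f(x) + g(x)\},
\end{equation}
where $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex.
The gradient of $f$ need not be Lipschitz continuous.
Instead, $f$ belongs to the following class \cite{Bach,TLC}.

\begin{definition}\label{de:scl}
Let $M_f>0$. A convex function $f\in\mathcal{C}^3(\R^n)$ is self-concordant-like with parameter $M_f$ if each restriction $\varphi(t) := f(x+tu)$, with $x,u\in\R^n$, satisfies
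\begin{equation}\label{eq:scl}
|\varphi'''(t)| \leq M_f\norm{u}_2\,\varphi''(t) \qquad (t\in\R).
\end{equation}
\end{definition}

Logistic losses and sums of exponentials of affine functions are typical examples.
For such $f$, Tran-Dinh, Li and Cevher \cite{TLC} damp the proximal-gradient step by a factor given in closed form.
Their main result \cite[Theorem~1]{TLC} asserts global convergence, and local linear convergence when the metric of the algorithm is close to the Hessian at the solution.

The proof in \cite{TLC} starts from a trilinear form of \eqref{eq:scl} and derives bounds on Hessians, gradients and function values.
It then writes the iteration in terms of scaled proximal operators, proves that these are nonexpansive, and estimates two matrix perturbation terms.
None of these steps is needed below.
We use only that the step-size solves an equation $h(\alpha)=\beta^2$ with $h$ convex.
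The chord of $h$ gives a descent inequality, and the tangent of $h$ bounds the step-size from below.

\vspace{0.5ex}
\noindent\textbf{Contributions.} We obtain three results from this observation.
\begin{enumerate}
\item We prove both assertions of \cite[Theorem~1]{TLC} from Definition~\ref{de:scl}, Taylor's formula and elementary convexity. The proof includes the convergence of the iterates and the lower bound on the step-size, which \cite{TLC} leaves implicit.
\item We show that every step taken by the algorithm reduces $F-\Fopt$ by a fixed factor, whatever the condition number. The authors of \cite[Section~4.2]{TLC} suspected from their experiments that their condition could be relaxed. For the linear rate, it can be dropped.
\item We recover the step-by-step contraction of the iterates, which is the form of linear convergence proved in \cite{TLC}, under a weaker, one-sided assumption.
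\end{enumerate}
The proximal-Newton method, which \cite{TLC} analyzes separately, is not treated here.

\vspace{0.5ex}
\noindent\textbf{Relation to prior work.}
The algorithm and its step-size come from \cite{TLC}, which follows the treatment of standard self-concordant functions in \cite{TKC}.
We know of no other proof of \cite[Theorem~1]{TLC}.
The scalar bound \eqref{eq:growth} is due to Bach \cite{Bach}.
Testing the proximal model on the segment towards the solution is Nesterov's device for Lipschitz gradients \cite{Nesterov}.
In that setting, Lee and Wright \cite{LW} obtain global linear rates for damped variable metric steps chosen by line search.

The closest work on analytic step-sizes is by Gao and Goldfarb \cite{GG}, who take $g=0$ and $f$ standard self-concordant.
They prove a global linear rate under strong convexity \cite[Theorem~5.3]{GG}.
They also verify the Armijo condition with parameter $1/2$ by computing with the explicit decrease \cite[Theorem~6.2]{GG}.
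Our inequality \eqref{eq:key} is a composite counterpart of that condition.
Dvurechensky et al.\ \cite{DSSS} combine analytic step-sizes with Hessian bounds on a sublevel set for Frank--Wolfe methods.
They follow Sun and Tran-Dinh \cite{ST}, who note that the multilinear symmetry of standard self-concordance does not carry over to this class, and who therefore adopt a multilinear inequality as the definition.
We assume only \eqref{eq:scl}.
What we add to these works is the chord argument, which connects the analytic step-size directly to Nesterov's device, and the derivation of the local contraction from the same inequality.

\vspace{0.5ex}
\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} fixes the notation and records the basic properties of \eqref{eq:problem}.
Section~\ref{sec:alg} recalls the algorithm, states the convergence theorem and compares it with that of \cite{TLC}.
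Section~\ref{sec:concl} concludes, and the appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}
We need one consequence of Definition~\ref{de:scl} and one lemma on the sublevel set.

\subsection{Basic definitions}
We write $\norm{u}_x^2 := \iprods{\nabla^2f(x)u,u}$, and $\sigma_{\max}(A)$ for the largest eigenvalue of a symmetric matrix $A$.
By \eqref{eq:scl}, the function $e^{-M_f\norm{u}_2t}\varphi''(t)$ is nonincreasing, so
\begin{equation}\label{eq:growth}
\varphi''(t) \leq e^{M_f\norm{u}_2t}\,\norm{u}_x^2 \qquad (t\geq 0).
\end{equation}
This is our only use of \eqref{eq:scl}.

\subsection{Optimality and the sublevel set}
A point $\xopt$ solves \eqref{eq:problem} if and only if $-\nabla f(\xopt)\in\partial g(\xopt)$.
For a solution $\xopt$, the definition of a subgradient therefore gives
\begin{equation}\label{eq:opt}
\ell + g \geq \Fopt \quad\text{on } \R^n, \qquad\text{where } \ell(x) := f(\xopt) + \iprods{\nabla f(\xopt), x-\xopt}.
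\end{equation}
We fix a starting point $x^0\in\mathrm{dom}(F)$ and put $\Lc := \{x : F(x)\leq F(x^0)\}$.

\begin{lemma}\label{le:level}
Assume that $\Lc$ is bounded and that $\nabla^2f$ is nonsingular at some point.
Then there are constants $0<\mu\leq\Lambda$ such that $\mu\Id\preceq\nabla^2f\preceq\Lambda\Id$ on $\Lc$.
Problem \eqref{eq:problem} has a unique solution $\xopt$, and
\begin{equation}\label{eq:qg}
F(x) - \Fopt \geq \frac{\mu}{2}\norm{x-\xopt}_2^2 \qquad (x\in\Lc).
\end{equation}
\end{lemma}

We denote the extreme eigenvalues of $\nabla^2f(\xopt)$ by $\sigma^{*}_{\min}$ and $\sigma^{*}_{\max}$.
We also set $C := \Lambda e^{M_fR}$, where $R$ is the Euclidean diameter of $\Lc$.

\section{The proximal-gradient algorithm}\label{sec:alg}
We first describe a single step, and then the whole sequence.

\subsection{The analytic step-size}
Given $x^k$ and $L_k>0$, define the quadratic model
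\begin{equation*}
Q_k(x) := f(x^k) + \iprods{\nabla f(x^k), x-x^k} + \frac{L_k}{2}\norm{x-x^k}_2^2 .
\end{equation*}
Algorithm~\ref{alg:A1} is the method of \cite{TLC} with the metric $L_k\Id$ assumed in their theorem.

\begin{algorithm}[!ht]
\caption{(Proximal-gradient algorithm of \cite{TLC})}\label{alg:A1}
\begin{algorithmic}
\FOR{$k=0,1,2,\dots$}
\STATE 1. Pick $L_k>0$. Let $s^k$ be the minimizer of $Q_k+g$, and put $d^k := s^k-x^k$.
\STATE 2. Stop if $d^k=0$.
\STATE 3. Put $\beta_k := \sqrt{L_k}\norm{d^k}_2$, $r_k := M_f\norm{d^k}_2$ and $\lambda_k := \norm{d^k}_{x^k}$.
\STATE 4. If $\beta_k^2r_k\leq(e^{r_k}-1)\lambda_k^2$, \emph{accept} the step: put $\alpha_k := r_k^{-1}\ln(1+\beta_k^2r_k/\lambda_k^2)$ and $x^{k+1} := x^k+\alpha_kd^k$. Otherwise, \emph{reject} it: put $x^{k+1} := x^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We have $d^k=0$ if and only if $-\nabla f(x^k)\in\partial g(x^k)$, that is, if and only if $x^k$ is optimal.
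Hence we may assume that the algorithm never stops.
A positive stopping tolerance only truncates the sequence.
The next lemma contains all that we need to know about $\alpha_k$.

\begin{lemma}\label{le:step}
If step $k$ is accepted, then $\alpha_k\in(0,1]$ and
\begin{align}
f(x^{k+1}) &\leq (1-\alpha_k)f(x^k) + \alpha_kQ_k(s^k), \label{eq:key}\\
L_k &\leq \alpha_k\,\sigma_{\max}(\nabla^2f(x^k))\,e^{M_f\norm{x^{k+1}-x^k}_2}. \label{eq:alpha}
\end{align}
\end{lemma}

\subsection{Global and local convergence}
Let $N_k$ be the number of accepted steps among the steps $0,\dots,k-1$.

\begin{theorem}\label{th:main}
Assume that $\Lc$ is bounded, that $\nabla^2f$ is nonsingular at some point, and that Algorithm~\ref{alg:A1} is run with $L_k\geq\tau>0$ for all $k$.
Put $q := 1-\min\{\tau,\mu\}/C$, so that $0\leq q<1$.
\begin{itemize}
\item[$\mathrm{a)}$] Every accepted step satisfies $F(x^{k+1})-\Fopt\leq q\,(F(x^k)-\Fopt)$. For all $k$,
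\begin{equation}\label{eq:rate}
\frac{\mu}{2}\norm{x^k-\xopt}_2^2 \leq F(x^k)-\Fopt \leq q^{N_k}\big(F(x^0)-\Fopt\big).
\end{equation}
\item[$\mathrm{b)}$] If $L_k\leq(2-\delta)\sigma^{*}_{\min}$ for some $\delta>0$ and all large $k$, then there is $\gamma<1$ such that every accepted step with $k$ large enough satisfies
\begin{equation*}
\norm{x^{k+1}-\xopt}_{\xopt} \leq \gamma\,\norm{x^k-\xopt}_{\xopt}.
\end{equation*}
\item[$\mathrm{c)}$] If $L_{k+1}\leq cL_k$ after each rejected step, for a fixed $c\in(0,1)$, then $x^k\to\xopt$. If $\{L_k\}$ is also bounded, then $N_k\geq\lfloor k/m\rfloor$ for some integer $m\geq1$, so the rate \eqref{eq:rate} is linear in $k$ as well.
\end{itemize}
\end{theorem}

\noindent\textbf{Rejected steps.}
The statement in \cite{TLC} presumes that the algorithm does not reject forever, and its proof considers only accepted steps.
This convention is necessary.
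For instance, take $n=1$, $f(x)=x^2/2$, $g=0$, $M_f=1$ and $x^0=0.1$.
The test then reads $L_k\leq(e^{r_k}-1)/r_k$ with $r_k=0.1/L_k$, and it fails for every $L_k\geq5/4$.
In general, a run with finitely many accepted steps stalls at a non-optimal point, and by \eqref{eq:rate} every other run converges.
Thus part a) proves convergence in every case in which it holds.

Part c) covers the backtracking prescribed in \cite[Section~3.2]{TLC}, which scales the metric down after a rejection.
(The factor greater than $1$ mentioned later in that section must be read as a divisor.)
Any $L_k\leq\mu$ is accepted, because then $\beta_k\leq\lambda_k$.
So the rule $L_{k+1}:=cL_k$ never produces a value below $c\mu$, and it is compatible with the hypothesis $L_k\geq\tau$.

\vspace{0.5ex}
\noindent\textbf{Linear convergence.}
Under the three standing assumptions of Theorem~\ref{th:main}, \cite[Theorem~1]{TLC} asserts that $x^k\to\xopt$, and that the rate is locally linear if
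\begin{equation}\label{eq:rho}
\rho_k := \max\{L_k/\sigma^{*}_{\min}-1,\ 1-L_k/\sigma^{*}_{\max}\} < 1/2 \qquad\text{for all large } k.
\end{equation}
This condition means $\sigma^{*}_{\max}/2<L_k<3\sigma^{*}_{\min}/2$, which requires $\sigma^{*}_{\max}/\sigma^{*}_{\min}<3$.
Part a) gives convergence at an R-linear rate without it.
When \eqref{eq:rho} holds, $\{L_k\}$ is bounded, and part b) with $\delta=1/2$ gives Q-linear convergence in the norm used in \cite{TLC}.
Theorem~\ref{th:main} therefore contains their theorem.

The statement in \cite{TLC} specifies no contraction factor.
Its proof gives the factor $1-\alpha_k(1-2\rho_k)/(1-\rho_k)+o(1)$, which is better than ours for small $\rho_k$ but tends to $1$ as $\rho_k\to1/2$.
Our factor is uniform.
Indeed, \eqref{eq:alpha} and \eqref{eq:rho} give $\alpha_k\geq1/2-o(1)$, so the estimate \eqref{eq:contract} in the appendix allows any $\gamma>\sqrt{3}/2$.

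\section{Conclusions}\label{sec:concl}
The analytic step-size of \cite{TLC} guarantees inequality \eqref{eq:key}, a damped version of the quadratic upper bound usually supplied by a Lipschitz gradient.
Once this is seen, the convergence theorem needs only comparisons of function values.
The algorithm converges linearly from its first accepted step, and the conditioning of the Hessian affects only the value of the rate.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{le:level}: Curvature on the sublevel set}
We first show that $\nabla^2f\succ0$ everywhere, by the classical argument for directions of linearity (cf.\ \cite[Section~8]{Rock}).
Suppose that $\norm{u}_y=0$ for some $y$ and some $u\neq0$.
By \eqref{eq:growth}, applied to $\pm u$, the function $f$ is affine on the line $y+\R u$.
For any $x$, convexity gives
\begin{equation*}
f(x+tu) \leq \tfrac12 f(y+2tu) + \tfrac12 f(2x-y) \qquad (t\in\R).
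\end{equation*}
The right-hand side is affine in $t$, and a convex function on $\R$ with an affine upper bound is itself affine.
Hence $\norm{u}_x=0$ for every $x$, contrary to the assumption.

The set $\Lc$ is compact and convex.
Therefore $\mu$ and $\Lambda$ exist by continuity, and the closed function $F$ attains its minimum at some $\xopt\in\Lc$.
For $x\in\Lc$, Taylor's formula gives $f(x)\geq\ell(x)+\frac{\mu}{2}\norm{x-\xopt}_2^2$.
Adding $g(x)$ and using \eqref{eq:opt}, we get \eqref{eq:qg}, which implies uniqueness.
\Eproof

\subsection{Proof of Lemma~\ref{le:step}: A chord and a tangent}
We drop the index $k$.
Since $d\neq0$, we have $\beta,r>0$, and acceptance forces $\lambda>0$.
Put
\begin{equation*}
\varphi(t) := f(x+td) \qquad\text{and}\qquad h(t) := \lambda^2(e^{rt}-1)/r .
\end{equation*}
The function $h$ is convex and strictly increasing, with $h(0)=0$.
The step-size is defined by $h(\alpha)=\beta^2$, and acceptance means $\beta^2\leq h(1)$.
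Thus $0<\alpha\leq1$.

By \eqref{eq:growth}, we have $\varphi''\leq h'$ on $[0,\alpha]$.
As $h$ lies below its chord,
\begin{equation*}
\varphi'(t)-\varphi'(0) \leq h(t) \leq \frac{t}{\alpha}\,\beta^2 \qquad (0\leq t\leq\alpha).
\end{equation*}
Integration gives $\varphi(\alpha)\leq\varphi(0)+\alpha\big(\varphi'(0)+\beta^2/2\big)$.
This is \eqref{eq:key}, because $Q(s)=\varphi(0)+\varphi'(0)+\beta^2/2$.

As $h$ lies above its tangent at $\alpha$, we also have $h(\alpha)\leq\alpha h'(\alpha)$, that is, $L\norm{d}_2^2\leq\alpha\norm{d}_x^2\,e^{M_f\norm{\alpha d}_2}$.
Dividing by $\norm{d}_2^2$ gives \eqref{eq:alpha}.
\Eproof

\subsection{Proof of Theorem~\ref{th:main}: Linear convergence}
\noindent\textbf{a) The global rate.}
Let step $k$ be accepted.
Add $g(x^{k+1})\leq(1-\alpha_k)g(x^k)+\alpha_kg(s^k)$ to \eqref{eq:key}.
Since $s^k$ minimizes $Q_k+g$, we obtain
\begin{equation}\label{eq:master}
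F(x^{k+1}) \leq (1-\alpha_k)F(x^k) + \alpha_k(Q_k+g)(z) \qquad (z\in\R^n).
\end{equation}
The choice $z=x^k$ gives $F(x^{k+1})\leq F(x^k)$.
So all iterates lie in $\Lc$, and \eqref{eq:alpha} yields $\alpha_k\geq L_k/C$.

Now take $z=x^k+\theta u$, where $u:=\xopt-x^k$ and $\theta:=\min\{1,\mu/L_k\}$.
By the convexity of $g$,
\begin{equation*}
(Q_k+g)(z) \leq (1-\theta)F(x^k) + \theta\Big[f(x^k)+\iprods{\nabla f(x^k),u}+\frac{\theta L_k}{2}\norm{u}_2^2+g(\xopt)\Big].
\end{equation*}
The bracket is at most $\Fopt$ by Taylor's formula, because $\theta L_k\leq\mu$ and $\nabla^2f\succeq\mu\Id$ on $\Lc$.
Hence \eqref{eq:master} becomes
\begin{equation*}
F(x^{k+1})-\Fopt \leq (1-\alpha_k\theta)\big(F(x^k)-\Fopt\big),
\end{equation*}
and $\alpha_k\theta\geq\min\{L_k,\mu\}/C\geq1-q$.
Rejected steps do not move the iterate, so \eqref{eq:rate} follows by induction and \eqref{eq:qg}.

\vspace{1ex}
\noindent\textbf{b) The local contraction.}
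There is nothing to prove unless infinitely many steps are accepted.
In that case $x^k\to\xopt$ by a).
Let step $k$ be accepted.
This time we compare $s^k$ with $\xopt$ itself.
By the minimality of $s^k$ and by \eqref{eq:opt},
\begin{equation*}
(Q_k-\ell)(s^k) = (Q_k+g)(s^k)-(\ell+g)(s^k) \leq (Q_k+g)(\xopt)-\Fopt = (Q_k-f)(\xopt).
\end{equation*}
Subtracting $\ell(x^{k+1})=(1-\alpha_k)\ell(x^k)+\alpha_k\ell(s^k)$ from \eqref{eq:key}, we therefore get
\begin{equation}\label{eq:bregman}
(f-\ell)(x^{k+1}) \leq (1-\alpha_k)(f-\ell)(x^k) + \alpha_k(Q_k-f)(\xopt).
\end{equation}
Put $E_j:=\norm{x^j-\xopt}_{\xopt}^2$.
The Hessian is continuous and is positive definite at $\xopt$.
Taylor's formula, at $\xopt$ and at $x^j$ respectively, thus gives, as $j\to\infty$,
\begin{align*}
2(f-\ell)(x^j) &= (1+o(1))E_j,\\
2(Q_j-f)(\xopt) &= L_j\norm{x^j-\xopt}_2^2-(1+o(1))E_j \leq (1-\delta+o(1))E_j .
\end{align*}
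The last inequality uses $L_j\leq(2-\delta)\sigma^{*}_{\min}$.
Substituting into \eqref{eq:bregman}, we find
\begin{equation}\label{eq:contract}
E_{k+1} \leq \big(1-\alpha_k\delta+o(1)\big)E_k .
\end{equation}
Since $\alpha_k\geq\tau/C$, this proves b).

\vspace{1ex}
\noindent\textbf{c) Backtracking.}
If the steps $k,\dots,k+m-1$ are all rejected, then $\tau\leq L_{k+m}\leq c^mL_k$.
So every run of rejections is finite, $N_k\to\infty$, and $x^k\to\xopt$ by \eqref{eq:rate}.
If $\{L_k\}$ is bounded, choose $m$ with $c^m\sup_kL_k<\tau$.
Then any $m$ consecutive steps include an accepted one, so $N_k\geq\lfloor k/m\rfloor$.
\Eproof

\end{document}
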